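# A Short Proof of the LIDL Core Estimate Using a Ball of Random Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

The LIDL estimator of local intrinsic dimension rests on one theorem: if a distribution on a $d$-dimensional submanifold of $\mathbb R^D$ is perturbed by Gaussian noise of magnitude $\delta$, its log-density at a point of the manifold is $(d-D)\log\delta+O(1)$. We prove this from the definition of the derivative and one probability computed in two ways. The argument needs no tangent–normal decomposition, curvature bound, or splitting of the Gaussian integral. The published statement omits an upper bound on the density, which its proof uses and without which it can fail. Our proof covers the intended theorem, and also every other case in which the published statement is true.

## 1 Introduction

This paper is about the proof of the theorem behind LIDL, the local intrinsic dimension (LID) estimator of Tempczyk et al. (2022). LIDL adds noise $\mathcal N(0,\delta^2I)$ to the data, learns the resulting density $\rho_\delta$, and regresses $\log\rho_\delta(x)$ on $\log\delta$. Its justification is the *core estimate*, which says that $\rho_\delta(x)$ has order $\delta^{d-D}$ at a point $x$ of a $d$-dimensional data manifold.

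The original proof compares a Gaussian integral over the manifold with one over the tangent space. This creates three difficulties, which take five lemmas to resolve. The first is curvature: the manifold is written as a graph and expanded to second order, and the tangent and normal factors of the Gaussian are estimated separately. The second is the choice of a cutoff radius, $\delta^{1/2}$, which must suit both factors. The third is the part of the integral beyond the cutoff.

All three can be avoided. Up to normalization, $\rho_\delta(x)$ is the probability that a data point lies in the ball around $x$ of radius $\delta R$, where $R$ is an independent random variable whose law does not depend on $\delta$. A small ball of radius $r$ has mass of order $r^d$, and the upper bound extends to large balls because their mass is at most $1$. Averaging over $R$ gives the theorem. Both ingredients are classical, and we credit them in Section 4.

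**Contributions.** We give a short, self-contained proof of the core estimate (Section 2.2), which also determines exactly when the published statement holds. The remaining sections are not needed for that proof. They show that the same identity gives convergence of the LIDL slope, that the theorem is sharp, and that it extends to intersecting manifolds.

## 2 Method

We first fix the setting and prove the core estimate. We then apply the same argument to the slope that LIDL computes.

### 2.1 The formal setting

Let $S\subset\mathbb R^D$ be an embedded $d$-dimensional submanifold. Class $C^1$ is enough, and $S$ need not be connected, closed or bounded. Let $p_S$ be a probability measure on $S$, regarded also as a measure on $\mathbb R^D$. We use the following notion from Tempczyk et al. (2022).

**Definition 2.1.** The measure $p_S$ is *smooth* if in every chart it has a Lebesgue density that is locally bounded below by a positive constant.

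Fix $x\in S$. Write $B(x,r)$ for the open ball in $\mathbb R^D$, $B_r$ for the open ball around $0$ in $\mathbb R^d$, and $\lambda$ for Lebesgue measure on $\mathbb R^d$ (a unit mass if $d=0$).

Inverting a chart centered at $x$ gives a homeomorphism $g$ from some $B_\varepsilon$ onto a relatively open subset of $S$, with $g(0)=x$ and with injective derivative $A$ at $0$. Let $f$ be the density in this chart, so that $p_S(g(E))=\int_E f\,d\lambda$. We say that the density is *bounded near $x$* if $f$ is essentially bounded near $0$.

Let $X\sim p_S$, and let $\rho_\delta$ be the density of $p_S*\mathcal N(0,\delta^2I)$. We will compare the two quantities

$$
m(r)=p_S(B(x,r)),\qquad Z(\delta)=(2\pi\delta^2)^{D/2}\rho_\delta(x)=\mathbb E\,e^{-\|X-x\|^2/2\delta^2}.
$$

We write $\asymp$ when the ratio of two quantities lies between positive constants, which may depend on $x$, $S$ and $p_S$. The core estimate is the assertion that $Z(\delta)\asymp\delta^d$ for small $\delta$.

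### 2.2 The core estimate

One lemma contains all the geometry we need.

**Lemma 2.1.** *If $p_S$ is smooth, there is $c>0$ such that $m(r)\ge cr^d$ for all small $r$. If the density is also bounded near $x$, then $\sup_{r>0}m(r)/r^d<\infty$.*

*Proof.* We have $g(u)-x=Au+o(\|u\|)$ with $A$ injective. So, after shrinking $\varepsilon$, there is $L\ge1$ such that

$$
\|u\|/L\le\|g(u)-x\|\le L\|u\|\qquad\text{on }B_\varepsilon. \tag{1}
$$

Since $g(B_\varepsilon)$ is relatively open, it contains $S\cap B(x,r)$ for small $r$. Hence, for all $r$ below some $r_0>0$,

$$
g(B_{r/L})\subset S\cap B(x,r)\subset g(B_{Lr}). \tag{2}
$$

Decrease $r_0$ so that the assumed bounds on $f$ hold on $B_{Lr_0}$. Taking measures in (2) gives both claims for $r<r_0$. For $r\ge r_0$ we have $m(r)/r^d\le r_0^{-d}$. ∎

**Theorem 2.1 (The core estimate).** *Let $p_S$ be a smooth probability measure on a $d$-dimensional embedded submanifold $S\subset\mathbb R^D$, and let $x\in S$. If the density is bounded near $x$, then*

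$$
\log\rho_\delta(x)=(d-D)\log\delta+O(1)\qquad\text{as }\delta\to0^+. \tag{3}
$$

*For an arbitrary smooth $p_S$, (3) holds if and only if $C:=\sup_{r>0}m(r)/r^d$ is finite.*

*Proof.* Let $R>0$ be independent of $X$, with $\mathbb P(R>t)=e^{-t^2/2}$ for $t\ge0$. All moments of $R$ are finite. Conditioning on $X$ gives the first equality below, and conditioning on $R$ gives the second:

$$
Z(\delta)=\mathbb P\big(\|X-x\|<\delta R\big)=\mathbb E\,m(\delta R). \tag{4}
$$

The function $m$ is nondecreasing and $\mathbb P(R>1)=e^{-1/2}$. So for small $\delta$, Lemma 2.1 gives

$$
e^{-1/2}c\,\delta^d\;\le\;e^{-1/2}m(\delta)\;\le\;Z(\delta)\;\le\;C\,\mathbb E[R^d]\,\delta^d. \tag{5}
$$

If $C<\infty$, which the lemma guarantees for a density bounded near $x$, taking logarithms yields (3). Conversely, (3) and the middle inequality give $m(\delta)=O(\delta^d)$ as $\delta\to0$. Since $m\le1$, this means $C<\infty$. ∎

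**Relation to the published statement.** Theorem 2.1 of Tempczyk et al. (2022) asserts (3) assuming only smoothness. The proof of their Lemma 2.2 bounds the measure by multiples of Lebesgue measure from both sides, so it also uses a local upper bound on the density. Our first assertion is their theorem with this hypothesis made explicit, and Section 3.1 shows that it cannot simply be dropped. Our second assertion settles every point under the literal definition. Section 2.3 shows that the exceptional points form a $p_S$-null set.

### 2.3 The LIDL slope

Later work studies the derivative of $\log\rho_\delta(x)$ with respect to $\log\delta$. Identity (4) handles this too. Recall that $0$ is a *Lebesgue point* of $f$ if $\int_{B_r}|f-f(0)|\,d\lambda=o(r^d)$. Every point of continuity is a Lebesgue point.

**Proposition 2.1.** *Suppose that $p_S$, not necessarily smooth, has a density $f$ in the chart above, and that $0$ is a Lebesgue point of $f$ with $f(0)>0$. Then (3) holds, its $O(1)$ term converges, and*

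$$
\lim_{\delta\to0^+}\delta\,\partial_\delta\log\rho_\delta(x)=d-D.
$$

*Proof.* Put $E_r=\{u:\|Au\|<r\}$ and fix $\eta\in(0,1)$. Since $\|g(u)-x\|=(1+o(1))\|Au\|$, for small $r$ the inclusions (2) sharpen to

$$
g(E_{(1-\eta)r})\subset S\cap B(x,r)\subset g(E_{(1+\eta)r}).
$$

The ellipsoid $E_r$ lies in a ball of radius $O(r)$ around $0$. Hence $\int_{E_r}f\,d\lambda=\theta r^d+o(r^d)$, where $\theta=f(0)\lambda(E_1)>0$. As $\eta$ is arbitrary, $m(r)/r^d\to\theta$. In particular $C<\infty$.

The density of $R$ is $te^{-t^2/2}$, so (4) reads

$$
Z(\delta)=\delta^{-2}\int_0^\infty m(r)\,r\,e^{-r^2/2\delta^2}\,dr.
$$

Since $m$ is bounded, we may differentiate under the integral, which gives $\delta Z'(\delta)=\mathbb E[(R^2-2)\,m(\delta R)]$. Now $\delta^{-d}m(\delta R)$ tends to $\theta R^d$ and is at most $CR^d$. By dominated convergence,

$$
\delta^{-d}Z(\delta)\to\theta\,\mathbb E[R^d],\qquad
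\frac{\delta Z'(\delta)}{Z(\delta)}\to\frac{\mathbb E[R^{d+2}]}{\mathbb E[R^d]}-2=d.
$$

The last equality is an integration by parts. The claims follow from $\rho_\delta(x)=(2\pi\delta^2)^{-D/2}Z(\delta)$. ∎

This contains Theorem 1 of Leung et al. (2025), without its second-moment assumption. It also applies to LIDL's regression. A least-squares slope is a convex combination of secant slopes, so by the mean value theorem the LIDL estimate computed from exact densities tends to $d$ as the largest noise level tends to $0$.

The Lebesgue differentiation theorem states that almost every point is a Lebesgue point of a locally integrable function. Applying it in countably many charts covering $S$, we find that for every smooth $p_S$, bounded or not, (3) holds at $p_S$-almost every $x$.

## 3 Behavior of the Estimate for Irregular Densities

Two examples isolate the limits of the theorem. In both, $S$ is the interval $(-1,1)$ on the first coordinate axis of $\mathbb R^D$, and $x=0$.

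### 3.1 Unbounded density on an interval

The probability density $f(t)=\frac14|t|^{-1/2}$ is at least $\frac14$, so it defines a smooth measure. Here $m(r)=\min(r,1)^{1/2}$, and (5) holds with exponent $\frac12$ in place of $d$. Therefore

$$
\log\rho_\delta(0)=(\tfrac12-D)\log\delta+O(1),
$$

although $d=1$. Definition 2.1 alone does not imply (3) at every point.

### 3.2 Oscillating density on an interval

The probability density $f(t)=\frac13(2+\sin\log|t|)$ lies between $\frac13$ and $1$, so Theorem 2.1 applies. Substituting $t=\delta v$ gives

$$
\frac{3Z(\delta)}{\delta}=2\sqrt{2\pi}+\operatorname{Im}\big(\gamma e^{i\log\delta}\big)+o(1),
$$

where

$$
\gamma=\int_{\mathbb R}|v|^{i}e^{-v^2/2}\,dv=2^{(1+i)/2}\,\Gamma\big(\tfrac{1+i}2\big)\ne0.
$$

Thus the $O(1)$ term in (3) need not converge. In particular, theorems that compute $\lim\delta^{D-d}\rho_\delta(x)$ do not contain the whole core estimate.

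## 4 Related Work

Earlier work falls into two groups: analyses of dimension estimators on manifolds, and classical results on Gaussian integrals of measures.

In the first group, the core estimate is due to Tempczyk et al. (2022). Their Section 2.3 also notes, without proof, that $m(r)$ grows like $r^d$. They use this to connect LIDL with the framework of Amsaleg et al. (2019), but not to prove their theorem. Kamkari et al. (2024) and Tempczyk et al. (2024) obtain the limiting slope on flat manifolds. Leung et al. (2025) treat curved manifolds with Riemannian tools. Their Proposition 1 implies (3) when the density is continuous and positive at $x$ and has a finite second moment in the geodesic distance.

Quantitative results require more regularity. Andersson (2025, Lemma 3.5) gives explicit bounds for Lipschitz densities in terms of curvature, volume distortion and a shrinking cutoff radius. Brosse and Dalalyan (2026) derive two-term expansions, including at corners, through localization, Taylor expansion and a far-field estimate. Seo et al. (2026) prove $Z(\delta)\asymp\delta^d$ and a uniform $O(\delta^2)$ slope error for sufficiently regular densities on compact manifolds, and they too explain the exponent by volume growth. These papers give error rates, which our argument does not.

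In the second group, (4) is the layer-cake formula (Lieb and Loss, 2001) in probabilistic form. Bounding a radial kernel by averages over balls is standard for approximate identities (Stein, 1970, Chapter III). Passing from the asymptotics of $m$ to those of $Z$ is an Abelian theorem for Laplace transforms (Feller, 1971, Chapter XIII). The closest classical work we know is Watson (1994), who studies the same normalized Gaussian integrals for general measures and relates them to Hausdorff measure and rectifiability.

We claim no novelty for (4) or for the growth of small balls. Our contribution is to show that these two facts, proved above in a few lines each, replace the whole geometric analysis behind the core estimate and determine its exact range of validity.

## 5 Conclusions

The core estimate follows from the inclusions (2) and the identity (4). Curvature does not enter, because distorting distances by a bounded factor affects only the $O(1)$ term. The distant part of the manifold enters only through $m\le1$. For a smooth measure, the estimate holds at $x$ exactly when $p_S(B(x,r))=O(r^d)$. This is the case wherever the density is locally bounded, and at almost every point in general.

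## References

Amsaleg, L., Chelly, O., Houle, M. E., Kawarabayashi, K., Radovanović, M., and Treeratanajaru, W. Intrinsic dimensionality estimation within tight localities. *SIAM International Conference on Data Mining*, 2019.

Andersson, M. Concentration bounds for intrinsic dimension estimation using Gaussian kernels. arXiv:2512.04861, 2025.

Brosse, N. and Dalalyan, A. S. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.

Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

Kamkari, H., Ross, B. L., Hosseinzadeh, R., Cresswell, J. C., and Loaiza-Ganem, G. A geometric view of data complexity: Efficient local intrinsic dimension estimation with diffusion models. *NeurIPS*, 2024. arXiv:2406.03537.

Leung, K. K., Hosseinzadeh, R., and Loaiza-Ganem, G. On convolutions, intrinsic dimension, and diffusion models. *Transactions on Machine Learning Research*, 2025. arXiv:2506.20705.

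Lieb, E. H. and Loss, M. *Analysis*, 2nd ed. American Mathematical Society, 2001.

Seo, J., Jeong, W., and Kim, J. Minimax rate for diffusion-guided local intrinsic dimension estimation based on Fokker-Planck equation. arXiv:2609.04822, 2026.

Stein, E. M. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

Tempczyk, P., Michaluk, R., Garncarek, Ł., Spurek, P., Tabor, J., and Goliński, A. LIDL: Local intrinsic dimension estimation using approximate likelihood. *ICML*, 2022. arXiv:2206.14882.

Tempczyk, P., Garncarek, Ł., Filipiak, D., and Kurpisz, A. A Wiener process perspective on local intrinsic dimension estimation methods. arXiv:2406.17125, 2024.

Watson, N. A. Applications of geometric measure theory to the study of Gauss–Weierstrass and Poisson integrals. *Ann. Acad. Sci. Fenn. Ser. A I Math.*, 19:115–132, 1994.

## Appendix A. Non-connected manifolds and intersections

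The proof of Theorem 2.1 uses the manifold only through $m$. Since masses add, it extends to several sheets passing through one point.

**Proposition A.1.** *Let $j\colon M\to\mathbb R^D$ be an immersion, where the components of $M$ may have different dimensions. Let $\mu$ be a smooth probability measure on $M$ with locally bounded density, and put $p_S=j_*\mu$. Suppose that $x\in j(M)$ and that some closed ball of positive radius around $x$ has compact preimage $K$. Then (3) holds with $d=\min_{j(y)=x}\dim_yM$.*

*Proof.* Inequality (1) holds for $j$ in a chart centered at any point of $j^{-1}(x)$. This fiber is therefore discrete. It is also compact, so it is a finite set $\{y_1,\dots,y_k\}$.

Choose disjoint open coordinate balls $U_i$ centered at the points $y_i$, on which (1) and both density bounds hold. The image of the compact set $K\setminus\bigcup_iU_i$ misses $x$, so $j^{-1}(B(x,r))\subset\bigcup_iU_i$ for small $r$. By (1), the part of this preimage in $U_i$ lies between the coordinate balls of radii $r/L$ and $Lr$. Hence, for small $r$,

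$$
m(r)\asymp\sum_{i=1}^k r^{\dim_{y_i}M}\asymp r^d.
$$

Since $m\le1$, we have $C<\infty$, and (5) gives (3). ∎

The compactness hypothesis holds for all embeddings and all proper immersions. Appendix A of Tempczyk et al. (2022) mentions proper immersions, but states this formula for *good* ones, a class that includes every finite disjoint union of embeddings. That condition is not sufficient. Take an open square in $\mathbb R^3$ with center $x$, and a perpendicular open segment whose missing endpoint is $x$, each carrying uniform mass $\frac12$. The only preimage of $x$ lies in the square, yet $m(r)\asymp r$. So (3) holds with $d=1$ rather than $d=2$.
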